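\documentclass{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\def\dd{\mathop{}\!d}
\def\half{\tfrac12}
\def\abs#1{\lvert#1\rvert}
\def\Hone{H^{1}((0,e_0))}

\begin{document}

\title{Least-time gradient flow by completing two squares}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  Betti, Gori, Melacci and Zhao proved that the regularized arrival time
  $F(u)=\int_0^{e_0}(\tfrac\lambda2\abs{u'}^{2}+1/u)\,\dd e$ of a gradient
  flow with dissipation schedule $u$ has a unique minimizer $u^{*}$ among
  the nonnegative $H^{1}$ functions vanishing at the origin, and that
  $u^{*}$ is a scaled cycloid. We give a short proof of their theorem by
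  writing $F(u)-F(u^{*})$ as the integral of a sum of two squares. This one
  identity yields existence, uniqueness and the form of the minimizer,
  together with a stability estimate. The proof consists in differentiating
  the cycloid twice and applying Fubini's theorem once. It uses no
  compactness, no semicontinuity and no regularity theory.
\end{abstract}

\maketitle

\section{Introduction}

Let the weights $w$ move radially towards the minimum of the risk
$E(w)=\half\abs w^{2}$, at a speed such that $e(t):=E(w(t))$ satisfies
$\dot e=-e^{\alpha}$. They arrive in finite time when $\alpha<1$, and their
speed $e^{\alpha-1/2}/\sqrt2$ tends to zero when $\alpha>\half$. There are
thus many ways of stopping gently in finite time, and one may ask for the
best. The question makes sense for a general risk: as long as
$\nabla E\ne0$, any law $\dot e=-u(e)$ is realized by the flow
\[
  \dot w=-\,u(E(w))\,\frac{\nabla E(w)}{\abs{\nabla E(w)}^{2}}\,,
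\]
and the \emph{schedule} $u$ uses up an initial risk $e_0$ in the time
$T(u)=\int_0^{e_0}\dd e/u(e)$. Betti, Gori, Melacci and Zhao \cite{bgmz},
to whom we refer for the background, select a schedule by minimizing
\begin{equation}\label{eq:F}
  F(u)=\frac\lambda2\int_0^{e_0}\abs{u'}^{2}\,\dd e+\int_0^{e_0}\frac{\dd e}u
\end{equation}
on the set
\[
  X=\bigl\{u\in\Hone:\ u\ge0,\ u(0)=0\bigr\}\,.
\]
As usual, an element of $\Hone$ is regarded as an absolutely continuous
function on $[0,e_0]$ with square integrable derivative. We agree that
$1/0=+\infty$, so that a schedule with $F(u)<+\infty$ is positive almost
everywhere. Their result \cite[Theorem~1.1, Corollaries~1.3 and~1.4]{bgmz}
reads as follows.

\begin{theorem}[Betti, Gori, Melacci, Zhao]\label{thm:main}
  Given $e_0>0$ and $\lambda>0$, put
  $A=\lambda^{-1/3}(2\sqrt2\,e_0/\pi)^{2/3}$. The scaled cycloid
  \begin{equation}\label{eq:cycloid}
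    e=\frac{2e_0}{\pi}\,(\theta-\sin\theta\cos\theta)\,,\qquad
    u^{*}=A\sin^{2}\theta\,,\qquad 0\le\theta\le\frac\pi2\,,
  \end{equation}
  is the graph of a function $u^{*}(e)$, which is the unique minimizer of
  $F$ on $X$. This function is strictly increasing, belongs to
  $C([0,e_0])\cap C^{\infty}((0,e_0])$, and satisfies
  \begin{equation}\label{eq:EL}
    \lambda\,u''=-\,\frac1{u^{2}}\quad\hbox{on }(0,e_0]\,,
    \qquad u(0)=0\,,\qquad u'(e_0)=0\,.
  \end{equation}
\end{theorem}

\begin{corollary}[behaviour at zero risk]\label{cor:cusp}
  As $e\to0$,
  \[
    u^{*}(e)=\Bigl(\frac9{2\lambda}\Bigr)^{1/3}e^{2/3}\bigl(1+O(e^{2/3})\bigr)\,.
  \]
\end{corollary}

\begin{corollary}[optimal time and cost]\label{cor:values}
  $T(u^{*})=(\lambda\pi^{2}e_0)^{1/3}$ and $F(u^{*})=\frac32T(u^{*})$.
\end{corollary}

The proof in \cite{bgmz} first checks that the cycloid is admissible, and
then takes five further steps. A minimizer is produced by weak compactness,
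the Ascoli--Arzel\`a theorem and Fatou's lemma; it is unique by strict
convexity; it is positive on $(0,e_0]$ by a truncation argument; it solves
\eqref{eq:EL} by a first variation and a bootstrap; and it is recognized as
the cycloid by a quadrature. In this note we keep the initial check and
replace all five steps by the identity
\begin{equation}\label{eq:squares}
  F(u)-F(u^{*})=\int_0^{e_0}\Bigl(\frac\lambda2\,\abs{u'-u^{*\prime}}^{2}
  +\frac{(u-u^{*})^{2}}{u\,(u^{*})^{2}}\Bigr)\dd e\,,
\end{equation}
valid for every $u\in X$ with $F(u)<+\infty$. No unknown minimizer appears,
so positivity and smoothness have only to be read off \eqref{eq:cycloid}.

The idea behind \eqref{eq:squares} is classical: an extremal of a convex
functional is a minimizer. It is the theme of Troutman's book
\cite{troutman}, and Coleman \cite{coleman} gives a detailed application to
the brachistochrone. His criterion for a singular endpoint
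\cite[Proposition~3.1]{coleman} does not cover our case, since it concerns
competitors that are positive and $C^{1}$ away from that endpoint, and it
assumes a bounded momentum. Here competitors may have interior zeros, and
the momentum $\lambda u^{*\prime}$ blows up at the origin. All that we add is
the observation that neither fact is an obstacle: zeros form a null set
when the energy is finite, and a square integrable momentum is enough for
Fubini's theorem.

Section~\ref{sec:cycloid} checks that the cycloid is admissible and solves
\eqref{eq:EL}. Section~\ref{sec:proof} proves \eqref{eq:squares}, and with
it the theorem; these two sections assume no result from the works cited.
Section~\ref{sec:kepler}, which is not part of the proof, relates the
theorem to earlier results in celestial mechanics.

\section{The candidate: a cycloid}\label{sec:cycloid}

The computation is shortest if one starts from the fact, noted in
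\cite[Remark~3.5]{bgmz}, that $\dd\theta$ is proportional to the element of
time $\dd e/u^{*}$. Apart from the second derivative, what follows is a
condensed form of \cite[Proposition~2.1(a),(b)]{bgmz}. We set
$\omega:=\pi A/(4e_0)$, so that the definition of $A$ takes the two
equivalent forms
\begin{equation}\label{eq:A}
  \lambda\pi^{2}A^{3}=8e_0^{2}\,,\qquad 2\lambda\omega^{2}A=1\,.
\end{equation}

\begin{proposition}\label{prop:cycloid}
  Formula \eqref{eq:cycloid} defines a strictly increasing function
  $u^{*}\in C([0,e_0])\cap C^{\infty}((0,e_0])$ which solves \eqref{eq:EL}.
  Moreover $u^{*}\in X$ and $F(u^{*})<+\infty$.
\end{proposition}

\begin{proof}
  As $\theta$ goes from $0$ to $\pi/2$, $e$ goes from $0$ to $e_0$, with
  $\dd e/\dd\theta=(4e_0/\pi)\sin^{2}\theta$ positive for $\theta>0$. Hence
  the inverse function $\theta(e)$ is continuous and strictly increasing on
  $[0,e_0]$, and smooth on $(0,e_0]$. The same is then true of
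  $u^{*}=A\sin^{2}\theta$, and $u^{*}(0)=0$. Differentiating with respect to
  $e\in(0,e_0]$, we find in turn
  \[
    \theta'=\frac{\omega}{u^{*}}\,,\qquad
    u^{*\prime}=2\omega\cot\theta\,,\qquad
    u^{*\prime\prime}=-\,\frac{2\omega\,\theta'}{\sin^{2}\theta}
    =-\,\frac{2\omega^{2}A}{(u^{*})^{2}}\,.
  \]
  By \eqref{eq:A} and $\theta(e_0)=\pi/2$, this proves \eqref{eq:EL}. The
  first two formulas also give
  \begin{equation}\label{eq:finite}
    \int_0^{e_0}\frac{\dd e}{u^{*}}=\frac{\theta(e_0)-\theta(0)}\omega
    =\frac{2e_0}A\,,\qquad
    \abs{u^{*\prime}}^{2}\le\frac{4\omega^{2}}{\sin^{2}\theta}
    =\frac{4\omega^{2}A}{u^{*}}\,.
  \end{equation}
  So $1/u^{*}$ and $\abs{u^{*\prime}}^{2}$ are integrable, and
  $u^{*}(e)=\int_0^eu^{*\prime}$ by continuity at $0$. Thus $u^{*}\in X$ and
  $F(u^{*})<+\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

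We expand $F$ around $u^{*}$. First we show that the linear terms cancel,
and then that the remaining terms are squares.

\subsection{The linear terms}

\begin{lemma}\label{lem:linear}
  If $h\in\Hone$ and $h(0)=0$, then $h/(u^{*})^{2}$ is integrable and
  \begin{equation}\label{eq:linear}
    \lambda\int_0^{e_0}u^{*\prime}h'\,\dd e
    =\int_0^{e_0}\frac h{(u^{*})^{2}}\,\dd e\,.
  \end{equation}
\end{lemma}

\begin{proof}
  By \eqref{eq:EL} and $h(0)=0$, for $s,e\in(0,e_0]$ we have
  \[
    \lambda u^{*\prime}(s)=\int_s^{e_0}\frac{\dd e}{u^{*}(e)^{2}}\,,\qquad
    h(e)=\int_0^eh'(s)\,\dd s\,.
  \]
  The two sides of \eqref{eq:linear} are therefore the two iterated
  integrals of $h'(s)/u^{*}(e)^{2}$ over the triangle $0<s<e<e_0$. Fubini's
  theorem applies: the integral of the absolute value is
  $\lambda\int_0^{e_0}u^{*\prime}\abs{h'}\,\dd s$, which is finite because
  both factors are square integrable.
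\end{proof}

\subsection{The two squares, and conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  By Proposition~\ref{prop:cycloid}, it only remains to show that
  $F(u)>F(u^{*})$ for every $u\in X$ other than $u^{*}$. We may assume
  $F(u)<+\infty$, so that $u>0$ almost everywhere. With $h:=u-u^{*}$ we have,
  almost everywhere,
  \[
    \frac\lambda2\abs{u'}^{2}-\frac\lambda2\abs{u^{*\prime}}^{2}
    -\lambda u^{*\prime}h'=\frac\lambda2\abs{h'}^{2}\,,\qquad
    \frac1u-\frac1{u^{*}}+\frac h{(u^{*})^{2}}=\frac{h^{2}}{u\,(u^{*})^{2}}\,.
  \]
  Every term on the left-hand sides is integrable. We add the two
  equalities and integrate; the terms linear in $h$ cancel by
  Lemma~\ref{lem:linear}, and we obtain \eqref{eq:squares}. Its right-hand
  side is at least $\frac\lambda2\int_0^{e_0}\abs{h'}^{2}\,\dd e$, which is
  positive because $h(0)=0$ and $h\not\equiv0$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:cusp} and~\ref{cor:values}]
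  As in \cite{bgmz}, Taylor's formula in \eqref{eq:cycloid} gives
  $e=\frac{4e_0}{3\pi}\theta^{3}(1+O(\theta^{2}))$ and
  $u^{*}=A\theta^{2}(1+O(\theta^{2}))$. Hence $\theta^{2}=O(e^{2/3})$ and, by
  \eqref{eq:A},
  \[
    \frac{(u^{*})^{3}}{e^{2}}
    =\frac{9\pi^{2}A^{3}}{16e_0^{2}}\,\bigl(1+O(\theta^{2})\bigr)
    =\frac9{2\lambda}\,\bigl(1+O(e^{2/3})\bigr)\,,
  \]
  which is the first corollary. For the second, \eqref{eq:finite} and
  \eqref{eq:A} give $T(u^{*})=2e_0/A=(\lambda\pi^{2}e_0)^{1/3}$, and
  \eqref{eq:linear} with $h=u^{*}$ gives
  $\lambda\int_0^{e_0}\abs{u^{*\prime}}^{2}\,\dd e=T(u^{*})$.
\end{proof}

\begin{remark}[stability]
  The identity also shows that a nearly optimal schedule is close to the
  cycloid. Indeed, by the Cauchy--Schwarz inequality and \eqref{eq:squares},
  every $u\in X$ satisfies
  \[
    \frac1{e_0}\max_{[0,e_0]}\abs{u-u^{*}}^{2}
    \le\int_0^{e_0}\abs{u'-u^{*\prime}}^{2}\,\dd e
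    \le\frac2\lambda\,\bigl(F(u)-F(u^{*})\bigr)\,.
  \]
  The constant $2/\lambda$ in the second inequality is optimal. For
  $u=cu^{*}$ with $c>0$, the two squares in \eqref{eq:squares} contribute
  $(c-1)^{2}T(u^{*})/2$ and $(c-1)^{2}T(u^{*})/c$, and the latter is
  negligible against the former as $c\to\infty$.
\end{remark}

\section{Consistency with the Kepler problem}\label{sec:kepler}

If $e$ is read as time and $u$ as a distance, \eqref{eq:F} is the action of
a particle of mass $\lambda$ moving on a half-line in the potential $-1/u$.
The curve \eqref{eq:cycloid} is then half of the collision--ejection orbit
of period $2e_0$: the particle leaves the centre and comes to rest at
distance $A$. In this reading $2\theta$ is the eccentric anomaly,
\eqref{eq:A} is Kepler's third law, and the case $h=u^{*}$ of
\eqref{eq:linear} is the virial identity.

The minimizing property of this orbit goes back to Gordon \cite{gordon}. He
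showed that the least action among planar loops of given period around the
centre is attained on the Keplerian ellipses, the collision--ejection orbit
being included as a limiting case. For unit mass and period $\tau$ the least
action is $\frac32(4\pi^{2}\tau)^{1/3}$; with $\lambda=1$ and $\tau=2e_0$
this equals $2F(u^{*})$, in agreement with Corollary~\ref{cor:values}. For
the problem on the half-line with both ends fixed, see also Maderna and
Venturelli \cite[Appendix]{mv}, who infer minimality from the uniqueness of
the solution with the given ends. Like the proof in \cite{bgmz}, these
arguments rely on the existence of a minimizer, which is then identified
through its differential equation. The identity \eqref{eq:squares} makes
both steps unnecessary for Theorem~\ref{thm:main}. It does not replace
Gordon's argument in the plane, where $x\mapsto1/\abs x$ is no longer
convex.

\end{document}
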